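\documentclass[10pt]{llncs}
\usepackage{enumerate,amsmath,amssymb}

\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Sg}{\mathrm{Sg}}
\newcommand{\bA}{\mathbb{A}}

\begin{document}

\title{Collapsibility of finite languages:\\ explicit bounds and larger domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $\bA$ be a switchable finite idempotent algebra and let $\Delta$ be a finite subset of $\Inv(\bA)$. When $\bA$ has three elements, $\Pol(\Delta)$ is known to be collapsible. We make this three-element theorem effective. If the relations of $\Delta$ have arity at most $h$, where $h\geq 3$, then $\Pol(\Delta)$ is $(3\cdot h!)$-collapsible. If, in addition, $\bA$ is not collapsible, then $\Pol(\Delta)$ is $\lfloor h/2\rfloor$-collapsible, and this is optimal. Hence switchability and collapsibility are decidable for finite three-element languages with constants.

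We also extend the qualitative theorem to all finite domains, for algebras with a flat semilattice term in which any two atoms generate a switchable, non-collapsible subalgebra. Flatness cannot be dropped: on every finite domain with at least five elements we exhibit a finite language, with constants and a semilattice polymorphism, that is switchable but not collapsible.
\end{abstract}

\section{Introduction}

A finite algebra $\bA$ has the \emph{polynomially generated powers} property (PGP) if $\bA^n$ has a generating set of size polynomial in $n$. Two kinds of generating set are of particular interest. The \emph{defect} of a tuple is the least number of entries whose deletion leaves a constant tuple. A \emph{switch} of $(x_1,\ldots,x_n)$ is an index $i$ with $x_i\neq x_{i+1}$. The algebra is \emph{$k$-collapsible} if each $\bA^n$ is generated by the tuples of defect at most $k$, and \emph{$k$-switchable} if each $\bA^n$ is generated by the tuples with at most $k$ switches. We drop $k$ from these names to mean that some $k$ will do. Collapsible algebras are switchable, and Zhuk \cite{ZhukGap} proved that switchability is equivalent to the PGP.

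Both notions come from Chen's work on the \emph{quantified constraint satisfaction problem} QCSP$(\Delta)$, where $\Delta$ is a set of relations, also called a language. Either property of the polymorphism algebra $\Pol(\Delta)$ reduces the problem to an ordinary constraint satisfaction problem \cite{ChenSink,ChenPGP,LICS2015}. Chen found a three-element algebra that is switchable but not collapsible \cite{ChenPGP}. It is a \emph{Gap Algebra}, that is, a non-collapsible idempotent algebra on three elements with no $G$-set as a factor.

Zhuk and Martin \cite{ZM} showed that finite languages do not detect this difference. If $\bA$ is a switchable Gap Algebra, then $\Pol(\Delta)$ is collapsible for every finite set $\Delta$ of relations invariant under $\bA$. Carvalho, Martin and Zhuk \cite{MFCS2017} extended this to all switchable idempotent algebras on three elements. The journal version \cite{TOCL} raises the question of larger domains. We strengthen the theorem on three elements, extend it to a class of algebras of arbitrary size, and show that in general it fails from five elements onwards.

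Let $\bA$ be a switchable idempotent algebra on three elements, and let $\Delta$ consist of invariant relations of arity at most $h$, where $h\geq3$. For a Gap Algebra, the proof in \cite{ZM} gives $h$-collapsibility from a singleton source. When $\bA$ is itself collapsible, the theorem only passes on the parameter of $\bA$. Some bound in terms of $h$ must exist, because there are finitely many such $\Delta$, but this argument does not compute one. We prove that $\Pol(\Delta)$ is always $(3\cdot h!)$-collapsible, and that it is $\lfloor h/2\rfloor$-collapsible if $\bA$ is not collapsible (Theorem~\ref{thm:three}). The second bound is optimal (Proposition~\ref{prop:optimal}); we do not claim this of the first. The first gives an algorithm that decides the PGP for finite three-element languages with constants (Corollary~\ref{cor:decide}). No assumption on $G$-sets is needed.

For larger domains, call a finite idempotent algebra \emph{locally Gap} if it has a semilattice term operation such that any two incomparable elements generate a subalgebra that is switchable but not collapsible. Every switchable Gap Algebra is locally Gap, and its semilattice is \emph{flat}: every element other than the least one is maximal. We prove that the theorem of Zhuk and Martin holds for locally Gap algebras of any finite size whose semilattice is flat (Theorem~\ref{thm:flat}).

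Finally, we construct locally Gap algebras of every size from five onwards, with a semilattice that is not flat, for which the conclusion fails (Theorem~\ref{thm:five}). So the least size of an idempotent counterexample is four or five. We do not settle which.

The proof in \cite{ZM} writes down polymorphisms resembling near-unanimity operations and verifies them through essential tuples. We work with primitive positive definitions instead. Tree duality \cite{FV,DP} shows that a tuple is excluded by at most $h$ derived values, and Ramsey's theorem lets us keep those values while making the tuple nearly constant. Tree-shaped definitions were used in a related way by Barto \cite{Barto}.

\section{Preliminaries}

All algebras are finite and, with the possible exception of $\Pol(\Delta)$, idempotent. We write $\Inv(\bA)$ for the set of invariant relations of $\bA$ and $\Sg(u,v)$ for the subalgebra generated by $u$ and $v$. A language \emph{has constants} if it contains all singleton unary relations. An algebra is collapsible \emph{from source $\{v\}$} if, for some $k$, its powers are generated by the tuples with at most $k$ entries different from $v$. For the equivalence of our definitions with Chen's original ones, which use adversaries, see \cite{LICS2015,TOCL}.

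A \emph{$u$-row} of an operation $f$ is a tuple $p$ with $f(p)=u$. Given $x\in A^n$, choose an $x_i$-row of a term operation $f$ for each $i$. Then $x$ is generated by the columns of the resulting matrix. The constant tuple $(u,\ldots,u)$ is always a $u$-row, and we use it wherever no other row is specified. In particular, part of a tuple may be replaced by tuples that generate that part while the other entries stay fixed. Hence $\{u,v\}^n$ generates $\Sg(u,v)^n$, and to prove $\Sg(u,v)$ collapsible it suffices to generate $\{u,v\}^n$.

Write $u\to_k v$ if every constant tuple $(u,\ldots,u)$ is generated by tuples with at most $k$ entries different from $v$. By the last remark, $u\to_k v$ and $v\to_l w$ imply $u\to_{k+l}w$. Similarly, if $u\to_k v$ for all $u\neq v$, then the algebra is $k(|A|-1)$-collapsible from source $\{v\}$.

Let $\alpha,\beta$ be proper subsets of $A$ with $\alpha\cup\beta=A$. An operation $f$ is \emph{$\alpha\beta$-projective} if it has a co-ordinate $i$ such that $x_i\in\alpha$ implies $f(x)\in\alpha$, and $x_i\in\beta$ implies $f(x)\in\beta$.

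\begin{theorem}[Zhuk \cite{ZhukGap}]\label{thm:zhuk}
Let $\bA$ be a finite idempotent algebra.
\begin{enumerate}[(i)]
\item $\bA$ is not switchable if and only if, for some such $\alpha,\beta$, all its term operations are $\alpha\beta$-projective.
\item Suppose that, for some $n\geq|A|$, the power $\bA^{2n}$ is generated by the tuples in which $x_{2i-1}=x_{2i}$ for some $i$. Then $\bA$ is switchable.
\end{enumerate}
\end{theorem}

It follows that locally Gap algebras are switchable. Otherwise choose $u\in\alpha\setminus\beta$ and $v\in\beta\setminus\alpha$. By (i), $\Sg(u,v)$ is not switchable, so $u$ and $v$ are comparable. But then every tuple over $\{u,v\}$ is a meet of tuples of defect at most $1$, a contradiction.

We call $\bA$ \emph{flat} if, for some element $c$, it has the term operation $s$ with $s(x,x)=x$ and $s(x,y)=c$ for $x\neq y$. We regard $s$ as a meet, and call the elements other than $c$ \emph{atoms}. A non-empty subuniverse that omits $c$ consists of a single atom. We often use the following observation, where $e$ is an atom.
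\begin{itemize}
\item[(F)] A tuple with all but at most $k$ entries in $\{e,c\}$ is a meet of tuples with at most $k+1$ entries different from $e$.
\end{itemize}
To see this, change all but one occurrence of $c$ to $e$ in every possible way.

Let $\Inv_h(\bA)$ be the set of invariant relations of arity at most $h$, and let $\bA_h$ be the algebra $\Pol(\Inv_h(\bA))$. It is idempotent, and every non-empty subuniverse of a power of $\bA_h$ has a primitive positive definition from $\Inv_h(\bA)$ \cite{Geiger}. If $\Delta\subseteq\Inv_h(\bA)$, then $\Pol(\Delta)$ contains all operations of $\bA_h$. So it suffices to prove our positive results for $\bA_h$.

We need three further classical facts.
\begin{itemize}
\item An idempotent algebra on two elements has a semilattice, majority or minority term operation, or else all its term operations are projections \cite{Post}.
\item (Finite unions theorem \cite{GRS}.) Fix $N$ and $h$. If the non-empty subsets of a large enough finite set are labelled with $h$ labels, then there are $N$ disjoint non-empty subsets all of whose non-empty unions have the same label.
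\item If the edges of a complete graph on at least $3\cdot h!$ vertices are labelled with $h$ labels, then some triangle has three equal labels \cite{GG}.
\end{itemize}

\section{Properties of flat algebras}\label{sec:flat}

\noindent\textbf{In this section and the next}: $\bA$ is flat, and $a,b$ are distinct atoms such that $\Sg(a,b)$ is switchable. Every statement has a dual, with $a$ and $b$ exchanged.

\begin{lemma}\label{lem:f}
For some $m\geq2$ there is a term operation $f$ with $a$-rows $p^1,\ldots,p^m$ and $b$-rows $q^1,\ldots,q^m$, all over $\{a,b\}$, such that the sets of columns
\[
K_a=\{l: p^1_l=\cdots=p^m_l=a\}\quad\mbox{and}\quad K_b=\{l: q^1_l=\cdots=q^m_l=b\}
\]
are disjoint.
\end{lemma}
\begin{proof}
Choose $m\geq 2$ so that $\Sg(a,b)$ is $(m-1)$-switchable, and let $t=(a,b,\ldots,a,b)$ have length $2m$. A tuple of this length with at most $m-1$ switches has $x_{2i-1}=x_{2i}$ for some $i$. If its entries lie in $\Sg(a,b)$, it is generated by tuples over $\{a,b\}$ that satisfy the same equation. So $t$ is obtained by applying some $f$ to columns from $\{a,b\}^{2m}\setminus\{t\}$. Take the odd rows as the $p^i$ and the even rows as the $q^i$.\qed
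\end{proof}

Fix these objects. For $\ell\in\{a,b\}$, let $g_\ell(x,y)$ be obtained from $f$ by putting $x$ in the columns of $K_\ell$ and $y$ in all others.

Let $\rho\in\Inv(\bA)$ have arity $n+1$, and put $\rho(x)=\{z:(x,z)\in\rho\}$, which is a subuniverse. Suppose $\rho(x)\neq\emptyset$ for all $x\in\{a,b\}^n$. We call the map $G:\{a,b\}^n\to A$ that sends $x$ to the least element of $\rho(x)$ a \emph{gate}. Projections are gates, and gates are closed under identifying variables and substituting $a$ or $b$ for a variable. If $G(x)$ is an atom $e$, then $\rho(x)=\{e\}$. Invariance of $\rho$ therefore gives the following.
\begin{itemize}
\item[(G)] Suppose $G(x)$ is an atom $e$ and, for each $i$, $y^i$ is an $x_i$-row of $f$ over $\{a,b\}$. Then $G(y^1,\ldots,y^n)$, computed column by column, is an $e$-row of $f$.
\end{itemize}
For $\ell\in\{a,b\}$ and an atom $e$, an \emph{$(\ell,e)$-test} is a gate that takes the value $e$ at $(\ell,\ldots,\ell)$ and nowhere else. It has \emph{default} $w$ if it takes the value $w$ everywhere else.

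\begin{lemma}\label{lem:default}
There is $N_0\geq 2$ with the following property. If there is an $N_0$-ary $(a,e)$-test, then there is an $m$-ary $(a,e)$-test with some default $w\neq e$, and $g_a(e,w)=e$.
\end{lemma}
\begin{proof}
Label each non-empty set $X$ of variables by the value of the test at the tuple that is $b$ on $X$ and $a$ elsewhere. For large $N_0$, the finite unions theorem gives $m$ disjoint sets whose non-empty unions all have the same label $w$. Identify the variables within each set and substitute $a$ for the rest. This gives the required test $G$. By (G), $G(p^1,\ldots,p^m)$ is an $e$-row, and it equals $e$ on $K_a$ and $w$ elsewhere.\qed
\end{proof}

\begin{lemma}\label{lem:absorb}
Let $e,e'$ be distinct atoms with $g_a(e,w)=e$ for some $w\in\{e',c\}$. Suppose $f$ has $m$ rows over $\{e,e'\}$, all of value $e'$, such that each column in $K_a$ has the entry $e$ in one of them. Then $\Sg(e,e')$ is collapsible.
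\end{lemma}
\begin{proof}
We generate each $x\in\{e,e'\}^n$ from tuples of defect at most $m+1$, by induction on the number of entries $e'$. If there are fewer than $m$, there is nothing to prove. Otherwise use the given rows for $m$ of them. For every entry $e$, use the row that is $e$ on $K_a$ and $w$ elsewhere. A column in $K_a$ lies in $\{e,e'\}^n$ and has fewer entries $e'$ than $x$. Any other column has all but at most $m$ entries in $\{e',c\}$, so (F) applies.\qed
\end{proof}

\section{About tree formulas}

The next lemma is where the bound on arity enters.

\begin{lemma}\label{lem:root}
Let $h\geq3$, and let $R$ be a subuniverse of $\bA_h^n$ that contains some, but not all, tuples of $\{a,b\}^n$. Then there are gates $G_1,\ldots,G_j$ and atoms $e_1,\ldots,e_j$, with $j\leq h$, such that
\[
\Omega=\{x\in\{a,b\}^n: G_i(x)=e_i\mbox{ for all }i\}
\]
is non-empty and disjoint from $R$.
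\end{lemma}
\begin{proof}
A \emph{tree formula} in $x_1,\ldots,x_n$ is given by a finite tree with at least one edge. The edges are existentially quantified variables. Each node imposes a relation from $\Inv_h(\bA)$ on its incident edges, except that a leaf may instead equate its edge with some $x_i$. Call a formula \emph{sound} if it holds on all of $R$.

Some sound tree formula is false at a point of $\{a,b\}^n$. This is tree duality for semilattices \cite{FV,DP}, and we recall the argument. Take a primitive positive definition of $R$, and replace each $x_i$ by a quantified variable equated with $x_i$. Run arc consistency at a point of $\{a,b\}^n\setminus R$. If no domain became empty, assigning to each variable the meet of its domain would satisfy the formula. So some domain becomes empty. Unfolding the propagation steps gives a sound formula, false at this point, in which the incidence graph of constraints and quantified variables is a tree. Project away the quantified variables that occur once, and use ternary equality to split those that occur more than twice.

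Choose such a tree formula $\psi$ with the fewest nodes, and let it be false at $t\in\{a,b\}^n$. Cutting an edge $z$ leaves two halves, each defining an invariant relation $\rho(x,z)$. We claim that $\rho(x)\neq\emptyset$ for all $x\in\{a,b\}^n$. For a half with one node this holds because $\psi$ is satisfiable. For a larger half, projecting away $z$ gives a smaller sound tree formula, which is true throughout $\{a,b\}^n$ by minimality. So every half defines a gate.

At $t$, the two halves at an edge allow disjoint non-empty subuniverses. One of these omits $c$, and so consists of a single atom. Direct the edge away from such a half. A finite tree with directed edges has a node at which all edges point inwards. Let the $G_i$ be the gates of the halves behind these edges. If the node equates its edge with some $x_l$, add the projection $x\mapsto x_l$ to the list. There are at most $h$ gates, and each $e_i:=G_i(t)$ is an atom. For any $x\in\Omega$, the constraint at this node is forced to receive the same values as at $t$, and these violate it. Hence $\psi(x)$ is false and $x\notin R$.\qed
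\end{proof}

\begin{lemma}\label{lem:ramsey}
Let $N\geq2$ and $h\geq3$. Suppose that there is no $N$-ary $(a,e)$-test for any atom $e$. Then $a\to_k b$ in $\bA_h$ for some $k$. If $N=2$, we may take $k=3\cdot h!$.
\end{lemma}
\begin{proof}
Let $R$ be generated in $\bA_h^n$ by the tuples over $\{a,b\}$ with at most $k$ entries $a$. Suppose that $R$ does not contain $\{a,b\}^n$, and apply Lemma~\ref{lem:root}. Choose $t\in\Omega$ for which the set $S$ of positions holding $a$ is as small as possible. Then $|S|>k$. For non-empty $X\subseteq S$, changing the entries in $X$ to $b$ makes some $G_i$ differ from $e_i$. Label $X$ by such an $i$.

Suppose there are $N$ disjoint non-empty subsets of $S$ whose non-empty unions all have label $i$. Identify the variables of $G_i$ within each set and fix the others as in $t$. The result is an $N$-ary $(a,e_i)$-test, a contradiction. By the finite unions theorem, such sets exist once $k$ is large in terms of $N$ and $h$.

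For $N=2$ and $k=3\cdot h!$, number $S$ as $1,\ldots,|S|$. Give each pair $u<v$ from $\{0,\ldots,|S|\}$ the label of $\{u+1,\ldots,v\}$. A triangle with equal labels gives two adjacent intervals that have the same label as their union.\qed
\end{proof}

\section{Collapsibility}

\subsection{Flat algebras of any size}

\begin{theorem}\label{thm:flat}
Let $\bA$ be a finite idempotent flat algebra in which any two distinct atoms generate a subalgebra that is switchable but not collapsible. Then, for every finite $\Delta\subseteq\Inv(\bA)$, $\Pol(\Delta)$ is collapsible from a singleton source.
\end{theorem}
\begin{proof}
Choose $h\geq3$ with $\Delta\subseteq\Inv_h(\bA)$. Fix distinct atoms $a,b$ and use the notation of Section~\ref{sec:flat}.

Suppose there is an $N_0$-ary $(a,e)$-test. Lemma~\ref{lem:default} gives an $m$-ary one, $G$, with default $w$ and $g_a(e,w)=e$. We claim that $w=c$. If $w$ were an atom, then by (G) each $G(q^i,\ldots,q^i)$ would be a $w$-row over $\{e,w\}$, with the entry $e$ wherever $q^i$ has $a$. Every column in $K_a$ has $a$ in some $q^i$, since it is not in $K_b$. Lemma~\ref{lem:absorb} would then make $\Sg(e,w)$ collapsible. So $g_a(e,c)=e$.

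Suppose there is also an $N_0$-ary $(b,e')$-test. Dually, $g_b(e',c)=e'$. Thus $f$ has an $e$-row that is $e$ on $K_a$ and $c$ elsewhere, and an $e'$-row that is $e'$ on $K_b$ and $c$ elsewhere.

(Case 1: $e\neq e'$.) Use these rows for all entries of a tuple over $\{e,e'\}$. Every column is a tuple over $\{e,c\}$ or over $\{e',c\}$. By (F), $\Sg(e,e')$ is collapsible, a contradiction.

(Case 2: $e=e'$.) Let $u$ be another atom. If a tuple over $\{e,u,c\}$ has two entries $e$, use one of the two rows for each. Every column then has fewer entries $e$. So all tuples over $\{e,u,c\}$ are generated by those with at most one $e$. By (F), $\Sg(e,u)$ is collapsible, again a contradiction.

Hence Lemma~\ref{lem:ramsey} or its dual applies, and in $\bA_h$ we have $a\to_k b$ or $b\to_k a$ for some $k$. Also $c\to_1 u$ for every atom $u$, by (F). So the relation ``$u\to_k v$ in $\bA_h$ for some $k$'' is a total quasi-order on $A$. If $v$ is a greatest element, then $\bA_h$ is collapsible from source $\{v\}$.\qed
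\end{proof}

\begin{corollary}
Let $\bA$ be a switchable flat algebra that is generated by any two distinct atoms. Then $\Pol(\Delta)$ is collapsible for every finite $\Delta\subseteq\Inv(\bA)$.
\end{corollary}
\begin{proof}
Either $\bA$ is itself collapsible or Theorem~\ref{thm:flat} applies.\qed
\end{proof}

\subsection{Three elements: reduction to the flat case}

Chen proved that Gap Algebras are flat \cite{ChenSink,ChenPGP}. We need a version with an explicit parameter that also allows $G$-sets.

\begin{proposition}\label{prop:reduce}
A switchable idempotent algebra on a three-element set $D$ is flat or $8$-collapsible.
\end{proposition}
\begin{proof}
Write $u\to v$ for $u\to_2v$, and let $\preceq$ be the reflexive transitive closure of $\to$. Since $|D|=3$, $u\preceq v$ implies $u\to_4v$. If $\preceq$ has a greatest element, the algebra is $8$-collapsible. So assume that it has none. We use two ways of establishing an arrow.
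\begin{itemize}
\item[(R1)] Suppose a term operation has a set of at most three $u$-rows over $\{u,v\}$ such that each column has $v$ in one of them. Then $u\to v$.
\end{itemize}
Indeed, a tuple over $\{u,v\}$ with at least three entries $u$ is then generated by such tuples with fewer. This applies to a binary operation with $t(u,v)=t(v,u)=u$, and to an operation that is a majority or a minority on $\{u,v\}$.

For the second, suppose $\{u,v\}$ is a two-element subuniverse on which every term operation $g$ is a projection, say onto column $i(g)$. For $x\in D$, let $C(x)$ be the set of entries that occur in column $i(g)$ of an $x$-row of $g$, as $g$ ranges over the term operations. Then $x\in C(x)$. Substituting one operation into the distinguished column of another shows that $y\in C(x)$ implies $C(y)\subseteq C(x)$. Any two of these sets intersect. Otherwise all term operations would be $\alpha\beta$-projective for their complements $\alpha,\beta$, contrary to Theorem~\ref{thm:zhuk}.
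\begin{itemize}
\item[(R2)] Suppose $y\in C(x)$, and that for every $g$ the row with $x$ in column $i(g)$ and $y$ elsewhere is an $x$-row. Then $x\to y$. In particular, $v\in C(u)$ implies $u\to v$.
\end{itemize}
To prove this for $x\neq y$, take $g$ with an $x$-row that has $y$ in column $i(g)$. In a tuple over $\{x,y\}$, use this row for one entry $x$ and the row described in (R2) for the other entries $x$. Column $i(g)$ has fewer entries $x$, and every other column has at most one entry different from $y$.

\smallskip
\noindent\emph{Claim. If $u,v$ have no common upper bound under $\preceq$, and $w$ is the third element, then $t(u,v)=t(v,u)=w$ for some term operation $t$.}
\smallskip

Suppose first that $\{u,v\}$ is a subuniverse. By Post's result and (R1), it carries only projections. By (R2), $v\notin C(u)$ and $u\notin C(v)$. So $C(u)\cap C(v)=\{w\}$, and hence $C(w)=\{w\}$. A row with $u$ in the distinguished column is therefore neither a $v$-row nor a $w$-row, so it is a $u$-row. Now (R2) gives $u\to w$. Likewise $v\to w$, a contradiction.

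So $\Sg(u,v)=D$. Let $Q\subseteq D^2$ be generated by $(u,v)$ and $(v,u)$. It is symmetric, and the neighbourhood of each element is a non-empty subuniverse. By (R1), it contains neither $(u,u)$ nor $(v,v)$. If $(w,w)\in Q$, the Claim follows. Otherwise $w$ has exactly one neighbour, say $u$, and
\[
Q=\{(u,v),(v,u),(u,w),(w,u)\}.
\]
Then $Q\circ Q$ is a congruence with classes $\{u\}$ and $\{v,w\}$. The quotient preserves disequality, so it has no semilattice operation. By Theorem~\ref{thm:zhuk}, its term operations are not all projections. So it has a majority or minority operation. As the class $\{u\}$ is a singleton, (R1) gives $u\to v$. This contradiction proves the Claim.

\smallskip
Let $a,b$ be inequivalent maximal elements of $\preceq$, and let $c$ be the third element. By the Claim, $t(a,b)=t(b,a)=c$ for some $t$. If $t'(c,b)=a$ for some term operation $t'$, then $t'(t(x,y),z)$ has the $a$-rows $(a,b,b)$ and $(b,a,b)$, and (R1) gives $a\to b$. So $\{b,c\}$ is a subuniverse. By the Claim, $b$ and $c$ have a common upper bound, whence $c\preceq b$. Symmetrically, $\{a,c\}$ is a subuniverse and $c\preceq a$. It follows that neither $a\to c$ nor $b\to c$.

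Suppose $\{a,c\}$ carries only projections, and define $C$ from this subuniverse. By (R2), $c\notin C(a)$. Since $C(a)$ meets $C(b)$, some $g$ has an $a$-row with $b$ in column $i(g)$, or a $b$-row with $a$ in column $i(g)$. Fix one such row. In a non-constant tuple over $\{a,b\}$, use it for one entry. For every remaining entry $a$, use the row with $a$ in column $i(g)$ and $c$ elsewhere. Column $i(g)$ is the original tuple with one entry changed, always in the same direction. Every other column has all but at most one entry in $\{b,c\}$. Since $c\to_4 b$ and $\Sg(a,b)=D$, induction shows that the algebra is $5$-collapsible. The same holds if $\{b,c\}$ carries only projections.

In the remaining case, Post's result and (R1) give term operations $t_a,t_b$ with $t_\ell(\ell,c)=t_\ell(c,\ell)=c$ for $\ell\in\{a,b\}$. Put
\[
t_1(x,y)=t_a(t(x,y),t(y,x)),\qquad t_2(x,y)=t_b(t_1(x,y),t_1(y,x)).
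\]
By (R1), no binary term operation sends both $(\ell,c)$ and $(c,\ell)$ to $\ell$. Hence $t_1$ sends $(a,b),(b,a),(a,c),(c,a)$ to $c$, and $t_2$ sends every pair of distinct elements to $c$. So the algebra is flat.\qed
\end{proof}

\subsection{Three elements: the bounds}

In the next two lemmas $\bA$ is switchable and flat, on $D=\{a,b,c\}$. Since $\{a,b\}^n$ generates $D^n$, the relation $\rho$ behind a gate has $\rho(x)\neq\emptyset$ for all $x\in D^n$. So the gate extends to $D^n$. The extension is monotone, because $\rho$ is closed under meets. Consequently a composition of gates is a gate, defined by the composition of their relations.

Monotonicity also shows that an $(\ell,e)$-test takes the value $e$ at no point of $D^n$ other than $(\ell,\ldots,\ell)$. So substituting $(\ell,e)$-tests on disjoint variables into an $(e,e')$-test gives an $(\ell,e')$-test. In particular, a binary $(\ell,\ell)$-test yields $(\ell,\ell)$-tests of every arity.

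\begin{lemma}\label{lem:both}
If there are a binary $(a,e)$-test and a binary $(b,e')$-test, then $\bA$ is $1$-collapsible.
\end{lemma}
\begin{proof}
Identifying variables gives unary tests of the same kinds. If $(e,e')=(b,a)$, composition then gives binary $(a,a)$- and $(b,b)$-tests. Up to duality, two cases remain.

(Case 1: $e=e'=a$.) Substitute a unary $(b,a)$-test into each of the last $m$ arguments of a $2m$-ary $(a,a)$-test. The resulting gate $G$ takes the value $a$ only at the tuple of $m$ entries $a$ followed by $m$ entries $b$. By (G), $G(p^1,\ldots,p^m,q^1,\ldots,q^m)$ is an $a$-row. It has no entry $a$, since $K_a\cap K_b=\emptyset$. So $D=\Sg(b,c)$, and (F) finishes this case.

(Case 2: $e=a$ and $e'=b$.) By Lemma~\ref{lem:default} and its dual, there are an $m$-ary $(a,a)$-test $T$ with default $w\in\{b,c\}$ and an $m$-ary $(b,b)$-test $T'$ with default $w'\in\{a,c\}$. Moreover, $g_a(a,w)=a$ and $g_b(b,w')=b$.

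Suppose $(w,w')=(b,a)$. Reading $a$ as false and $b$ as true, $T$ is disjunction and $T'$ is conjunction. The $2m$-ary gates $T(x)$ and $T(x)\vee T'(y)$ differ only when $x$ is constantly $a$ and $y$ is constantly $b$. They therefore give the same row when applied to $p^1,\ldots,p^m,q^1,\ldots,q^m$. By (G), this is both an $a$-row and a $b$-row, which is absurd.

So $(w,w')\neq(b,a)$. For the entries of a tuple over $\{a,b\}$, use the rows expressing $g_a(a,w)=a$ and $g_b(b,w')=b$. No column contains both $a$ and $b$, so (F) applies.\qed
\end{proof}

\begin{lemma}\label{lem:certificate}
Suppose $\bA$ is not collapsible. Let $G$ be a gate, $t\in\{a,b\}^n$ and $G(t)=\ell\in\{a,b\}$. Then there is a set $J$ of at most one position, on which $t$ equals $\ell$, such that $G(x)=\ell$ for every $x\in\{a,b\}^n$ that equals $\ell$ on $J$.
\end{lemma}
\begin{proof}
By duality, let $\ell=a$. There is no binary $(a,a)$-test. Otherwise Lemma~\ref{lem:default} gives $g_a(a,w)=a$ with $w\in\{b,c\}$, and Lemma~\ref{lem:absorb}, with the rows $q^i$, makes $\bA$ collapsible.

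There is no unary $(b,a)$-test $T$ either. Otherwise the $p^i$ and the $T(q^i)$ are $2m$ rows of value $a$, and each column has an entry other than $a$ in one of them. Then $D^n$ is generated by the tuples with fewer than $2m$ entries $a$, and (F) makes $\bA$ collapsible.

By the second observation, changing an entry from $b$ to $a$ preserves the equation $G(x)=a$. Let $J$ be a minimal subset of the positions where $t$ has $a$ such that $G$ takes the value $a$ at the tuple that is $a$ on $J$ and $b$ elsewhere. If $|J|\geq2$, splitting $J$ into two non-empty parts gives a binary $(a,a)$-test. So $|J|\leq1$.\qed
\end{proof}

\begin{theorem}\label{thm:three}
Let $\bA$ be a switchable idempotent algebra on three elements. Let $h\geq3$, and let $\Delta\subseteq\Inv(\bA)$ consist of relations of arity at most $h$.
\begin{enumerate}[(i)]
\item $\Pol(\Delta)$ is $(3\cdot h!)$-collapsible.
\item If $\bA$ is not collapsible, then $\Pol(\Delta)$ is $\lfloor h/2\rfloor$-collapsible.
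\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume that $\bA$ is not $8$-collapsible, so it is flat by Proposition~\ref{prop:reduce}. By Lemma~\ref{lem:both} and duality, we may assume that there is no binary $(a,e)$-test for any $e$. Lemma~\ref{lem:ramsey} gives $a\to_k b$ in $\bA_h$ with $k=3\cdot h!$. As $\{a,b\}^n$ generates $D^n$, the algebra $\bA_h$ is $k$-collapsible.

(ii) Again $\bA$ is flat. Let $R$ be generated in $\bA_h^n$ by the tuples over $\{a,b\}$ of defect at most $\lfloor h/2\rfloor$. If $R\neq D^n$, then $R$ does not contain $\{a,b\}^n$, and Lemma~\ref{lem:root} applies. Choose $t\in\Omega$ and apply Lemma~\ref{lem:certificate} to each $G_i$ at $t$. We obtain disjoint sets $J_a,J_b$, with $|J_a|+|J_b|\leq h$, such that $\Omega$ contains every tuple over $\{a,b\}$ that is $a$ on $J_a$ and $b$ on $J_b$. One such tuple has defect at most $\min(|J_a|,|J_b|)\leq\lfloor h/2\rfloor$. It lies in $R$, a contradiction.\qed
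\end{proof}

\begin{corollary}\label{cor:decide}
There is an algorithm that, given a finite language $\Delta$ with constants on three elements, decides whether $\Pol(\Delta)$ is switchable or, equivalently, collapsible.
\end{corollary}
\begin{proof}
Let $h\geq3$ bound the arities, and put $n=3\cdot h!+1$. Let $X$ be the set of tuples in $D^{2n}$ with $x_{2i-1}=x_{2i}$ for some $i$. It contains every tuple of defect less than $n$. By Theorem~\ref{thm:three}(i) and Theorem~\ref{thm:zhuk}(ii), the idempotent algebra $\Pol(\Delta)$ is switchable if and only if $X$ generates $D^{2n}$. This can be tested by listing the polymorphisms of arity $|X|$.\qed
\end{proof}

For $j\geq2$, define a $2j$-ary operation $r_j$ on $D$ as follows, where $x,y\in\{a,b\}^j$. Put $r_j(x,y)=a$ if $x$ is constantly $a$ and $y$ has at most one $b$. Put $r_j(x,y)=b$ if $y$ is constantly $b$ and $x$ has at most one $a$. Send all other tuples of $D^{2j}$ to $c$. The algebra $(D;s,r_2)$ is Chen's example from \cite{ChenPGP}.

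\begin{proposition}\label{prop:optimal}
For $k\geq1$, the algebra $(D;s,r_{k+1})$ is switchable and not collapsible. It has an invariant relation $\sigma$ of arity $2k$ such that $\Pol(\{\sigma\})$ is not $(k-1)$-collapsible. Hence Theorem~\ref{thm:three}(ii) is optimal for every $h\geq 3$.
\end{proposition}
\begin{proof}
Put $j=k+1$. Suppose a tuple over $\{a,b\}$ has at least $2j$ maximal constant runs. Use the $j$ non-constant $a$-rows on $j$ different runs of $a$, and the $j$ non-constant $b$-rows on $j$ different runs of $b$. Each column is the original tuple with one run flipped, so it has fewer runs. Thus the algebra is switchable.

Let $\Phi_n$ consist of the tuples in $\{a,b\}^{4n}$ with at least $n$ entries of each kind. Suppose $r_j$ produces $x\in\Phi_n$. By symmetry, let $x$ have at least $2n$ entries $b$. The first two columns lie in $\{a,b\}^{4n}$ and retain every $a$ of $x$, and each $b$ is retained by at least one of them. So one of them lies in $\Phi_n$. Also, $s$ produces a tuple without $c$ only from two copies of that tuple. Hence $D^{4n}\setminus\Phi_n$ is invariant. It contains all tuples of defect less than $n$, so the algebra is not collapsible.

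Finally, let $t$ consist of $k$ entries $a$ and $k$ entries $b$, and put $\sigma=D^{2k}\setminus\{t\}$. If $r_j$ produces $t$, then at most $k$ of its first $k+1$ columns differ from $t$. So $\sigma$ is invariant, and it contains all tuples of defect less than $k$.\qed
\end{proof}

\section{Non-collapsibility on five elements}

Let $H=\{c,a,b,d\}$ be the four-element lattice with $a\wedge b=c$ and $a\vee b=d$. Let $E=\{e_1,\ldots,e_n\}$, with $n\geq1$, be a set of new elements. Make $A=H\cup E$ a meet-semilattice in which each $e_i$ lies above $c$ and is incomparable with everything else. Define a $4$-ary idempotent operation $\widehat r$ on $A$ as follows.
\begin{itemize}
\item For $p\in H^4$, put $\widehat r(p)=c$ if $p$ contains $c$ or $p=(a,a,b,b)$. Otherwise put
\[
\widehat r(p)=(a\wedge p_1\wedge p_2)\vee(b\wedge p_3\wedge p_4).
\]
\item Let $(u,v)\in\{a,b,d\}\times E$, or $(u,v)=(e_i,e_j)$ with $i<j$. On $\{u,v,c\}^4$, let $\widehat r$ act as $r_2$, with $u,v$ in the roles of $a,b$.
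\item Send all remaining tuples to $c$.
\end{itemize}
These clauses agree where they overlap. Put $\bA=(A;\wedge,\widehat r)$. The first clause restricts to $r_2$ on $\{a,b,c\}$. So any two incomparable elements generate a copy of $(D;s,r_2)$. Thus $\bA$ is locally Gap, and therefore switchable. Its subalgebra on $A\setminus\{d\}$ is flat, which shows that Theorem~\ref{thm:flat} has instances of every size greater than three.

Define $\pi:A\to H$ to be $a$ on $\{a,b,d\}$, $b$ on $E$, and $c$ at $c$. Define $\nu:H^5\to H$ by $\nu(y)=c$ if $y$ contains $c$. Otherwise let $\nu(y)$ be the join of those $\ell\in\{a,b\}$ that satisfy $\ell\leq y_i$ for at least two indices $i$. Put
\[
\begin{array}{lll}
L&=&\{(x,z)\in A\times H: z\geq\pi(x)\},\\
V&=&\{(y,z)\in H^5\times H: z\geq\nu(y)\},\\
U&=&\{a,b,c\}.
\end{array}
\]

\begin{lemma}\label{lem:invariant}
The relations $L$, $V$ and $U$ belong to $\Inv(\bA)$.
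\end{lemma}
\begin{proof}
Both $H$ and $U$ are subuniverses. The maps $\pi$ and $\nu$ are monotone, so $L$ and $V$ are closed under meets. The operation $\widehat r$ is monotone on $H$, because $(a,a,b,b)$ is minimal among the tuples without $c$.

If $\widehat r(p)\neq c$, the definition gives $\pi(\widehat r(p))=\widehat r(\pi(p))$. So $\pi(\widehat r(p))\leq\widehat r(\pi(p))$ for all $p$, and by monotonicity $\widehat r$ preserves $L$.

For $V$, take a $5\times4$ matrix over $H$ with rows $p^1,\ldots,p^5$. Let $q\in H^4$ be obtained by applying $\nu$ to its columns. By monotonicity it suffices to show that
\[
\nu(\widehat r(p^1),\ldots,\widehat r(p^5))\leq\widehat r(q).
\]
We may assume that no $\widehat r(p^i)$ is $c$. Then the matrix has no entry $c$ and no row $(a,a,b,b)$. So each row $p$ satisfies one of the four conditions
\[
p_1\geq b,\qquad p_2\geq b,\qquad p_3\geq a,\qquad p_4\geq a.
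\]
Two of the five rows satisfy the same condition. Hence $q$ satisfies it too, and $q\neq(a,a,b,b)$. In each column, at least three entries lie above the same element of $\{a,b\}$, so $q$ has no entry $c$. Thus $\widehat r(q)$ is given by the displayed formula in its definition.

If the left-hand side is at least $a$, then two rows have $\widehat r(p^i)\geq a$. In both, the first two entries are at least $a$. So $q_1,q_2\geq a$ and $\widehat r(q)\geq a$. The same argument with the last two columns applies to $b$.\qed
\end{proof}

\begin{theorem}\label{thm:five}
On every finite domain with at least five elements there are a locally Gap, and hence switchable, algebra $\bA$ and a finite language $\Delta\subseteq\Inv(\bA)$ with constants such that $\Pol(\Delta)$ is not collapsible.
\end{theorem}
\begin{proof}
Take $\bA$ as above, and let $\Delta$ consist of $L$, $V$, $U$ and the constants. For $k\geq1$, let $\nu_k$ be the $5^k$-ary operation obtained by composing $\nu$ along the complete $5$-ary tree of depth $k$. Put
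\[
R_k=\{x\in A^{5^k}:\nu_k(\pi(x))\neq d\}.
\]
This relation has a primitive positive definition from $\Delta$. Place a quantified variable at each node of the tree. Link the $i$th leaf to $x_i$ by $L$, link each inner node to its children by $V$, and require the root to lie in $U$. The least assignment satisfying the $L$- and $V$-constraints gives the root the value $\nu_k(\pi(x))$. Since $U=H\setminus\{d\}$ is closed downwards, the formula defines $R_k$.

By induction on $k$, if $\nu_k(y)\geq\ell$ for $\ell\in\{a,b\}$, then at least $2^k$ entries of $y$ are at least $\ell$. So a tuple outside $R_k$ has at least $2^k$ entries in $\{a,b,d\}$ and at least $2^k$ entries in $E$. Hence $R_k$ contains every tuple of defect less than $2^k$. However, it omits the tuple whose first $2\cdot5^{k-1}$ entries are $a$ and whose other entries are $e_1$, because $\nu(a,a,b,b,b)=d$. So $\Pol(\Delta)$ is not $(2^k-1)$-collapsible for any $k$.\qed
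\end{proof}

The language $\Delta$ has constants and a semilattice polymorphism, and $\Pol(\Delta)$ is switchable. So QCSP$(\Delta)$ is in P \cite{ChenPGP,LICS2015}. This is a finite language on five elements whose tractability follows from switchability although collapsibility does not apply.

\begin{thebibliography}{99}

\bibitem{Barto}
L.~Barto. Finitely related algebras in congruence distributive varieties have near unanimity terms. \emph{Canad. J. Math.} 65 (2013), 3--21.

\bibitem{LICS2015}
C.~Carvalho, F.~Madelaine and B.~Martin. From complexity to algebra and back: digraph classes, collapsibility and the PGP. In \emph{LICS 2015}, 462--474.

\bibitem{TOCL}
C.~Carvalho, F.~Madelaine, B.~Martin and D.~Zhuk. The complexity of quantified constraints: collapsibility, switchability and the algebraic formulation. \emph{ACM Trans. Comput. Log.} 24 (2023). arXiv:2106.13154.

\bibitem{MFCS2017}
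C.~Carvalho, B.~Martin and D.~Zhuk. The complexity of quantified constraints using the algebraic formulation. In \emph{MFCS 2017}, 27:1--27:14. Full version: arXiv:1701.04086.

\bibitem{ChenSink}
H.~Chen. The complexity of quantified constraint satisfaction: collapsibility, sink algebras, and the three-element case. \emph{SIAM J. Comput.} 37 (2008), 1674--1701.

\bibitem{ChenPGP}
H.~Chen. Quantified constraint satisfaction and the polynomially generated powers property. \emph{Algebra Universalis} 65 (2011), 213--241.

\bibitem{DP}
V.~Dalmau and J.~Pearson. Closure functions and width 1 problems. In \emph{CP 1999}, 159--173.

\bibitem{FV}
T.~Feder and M.~Y.~Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.} 28 (1998), 57--104.

\bibitem{Geiger}
D.~Geiger. Closed systems of functions and predicates. \emph{Pacific J. Math.} 27 (1968), 95--100.

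\bibitem{GRS}
R.~L.~Graham, B.~L.~Rothschild and J.~H.~Spencer. \emph{Ramsey Theory}, 2nd edition. Wiley, 1990.

\bibitem{GG}
R.~E.~Greenwood and A.~M.~Gleason. Combinatorial relations and chromatic graphs. \emph{Canad. J. Math.} 7 (1955), 1--7.

\bibitem{Post}
E.~L.~Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.

\bibitem{ZhukGap}
D.~Zhuk. The size of generating sets of powers. \emph{J. Combin. Theory Ser. A} 167 (2019), 91--103.

\bibitem{ZM}
D.~Zhuk and B.~Martin. Switchability and collapsibility of Gap Algebras. arXiv:1510.06298, 2015.

\end{thebibliography}

\end{document}
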